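# WHICH ACTIVATION FUNCTIONS DOES WEIGHT DECAY STABILIZE? INTEGRAL TESTS FOR CYCLIC AND ALMOST CYCLIC LEARNING WITH PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

With bounded activation functions, weight decay keeps the weights of a backpropagation network bounded from every initial point and for all square summable learning rates. We ask how far this guarantee extends to an unbounded hidden activation $g$. Let $\Gamma(t)$ and $\Lambda(t)$ be one plus the maxima of $|g|$ and $|g'|$ on $[-t,t]$. For a linear output unit, the guarantee holds if $\int^\infty dt/(t\,\Gamma(t)^4)=\infty$. This condition is also necessary for every $g$ that changes sign, and for every $g$ with a regularly varying derivative. Thus the critical growth is $(\log t)^{1/4}$. For a sigmoidal output unit, the guarantee holds if $\int^\infty t\,dt/(\Gamma(t)\Lambda(t))^2=\infty$. This covers all Lipschitz activations and is sharp down to the power of the logarithm. The results correct and extend a convergence theorem of Wang, Wu and Zurada.

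*Keywords:* Weight decay, Backpropagation, Cyclic, Almost cyclic, Boundedness, Unbounded activation

## 1. Introduction

Weight decay adds a multiple of the squared norm of the weights to the error of a backpropagation neural network (BPNN). The penalized error is coercive, so its gradient flow is bounded. Incremental learning with prescribed learning rates is not a descent method, and its boundedness needs a separate proof. Once that is available, convergence follows by standard arguments.

For bounded hidden activations, boundedness of on-line learning with penalty was proved in [2], and in [3] for a linear output. Wang, Wu and Zurada [1] treated cyclic and almost cyclic learning with penalty (CBP-P and ACBP-P). Their Theorem 3.1 is unconditional in a strong sense. The initial weight is arbitrary, and the rates need only satisfy $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. The only stated hypothesis on the activations is that their derivatives are Lipschitz continuous. The proof, however, uses boundedness of the activations, in the definition of the constant $A_2$ and in (79) of [1]. That does not follow from the hypothesis, and it fails for softplus, GELU and most other activations now in use. This leads to our question: *for which activations is the theorem true?*

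General optimization theory does not decide this. The results of [4, 5, 6] on incremental methods assume globally Lipschitz gradients, which network errors generally lack even for $g=\tanh$. Under local Lipschitz continuity, the guarantees in [7] require sufficiently small rates. Explicit schemes are known to diverge for some superlinear vector fields [8, 9], and overshooting in two-layer linear models is studied in [10]. To our knowledge, none of these works locates the boundary between the two behaviors for neural networks.

The contributions of this paper are as follows.

1) *For a linear output, boundedness is decided by an integral test.*

The bounded hidden activations of [1, 2, 3] can be replaced by any $g$ with $\int^\infty dt/(t\Gamma^4)=\infty$, at any depth. If $g$ changes sign and the integral converges, a network with one neuron and one sample diverges. Neither direction requires $g$ to grow regularly.

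2) *Divergence does not depend on exceptional initial weights or oscillating rates.*

For regular odd activations that fail the test, it occurs with decreasing rates on a set of initial weights of positive measure. For activations of power growth, it occurs on an open set for every polynomial schedule. In particular, Theorem 3.1 of [1] is false under its stated hypotheses.

3) *For a sigmoidal output, a much weaker condition suffices.*

Every hidden activation with a bounded derivative is allowed, with no homogeneity assumption. A family of smooth counterexamples shows that the condition is sharp.

Our proofs of boundedness adapt the classical integral comparison of Osgood and Bihari [11], using a different estimate for each layer. The passage from boundedness to convergence is that of [1].

Section 2 describes the algorithms, and Section 3 states the results. Section 4 applies them to particular activations, and Section 5 concludes. All proofs are in the Appendix.

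## 2. Algorithm Description

The network has $p$ inputs, $n$ hidden neurons and one output. Its training samples are $\{\mathbf x^j,O^j\}_{j=0}^{J-1}\subset\mathbb R^p\times\mathbb R$. Its weights are $\mathbf w=(\mathbf u,\mathbf V)$, where $\mathbf u\in\mathbb R^n$ and $\mathbf V$ has rows $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^p$. Let $g$ and $f$ be the hidden and output activations, and let $G$ apply $g$ to each coordinate. Norms are Euclidean or Frobenius. For a penalty coefficient $\lambda>0$, put

$$\ell_j(y)=\tfrac12\big(O^j-f(y)\big)^2,\qquad E(\mathbf w)=\sum_{j=0}^{J-1}\Big[\ell_j\big(\mathbf u\cdot G(\mathbf V\mathbf x^j)\big)+\lambda\|\mathbf w\|^2\Big].\tag{1}$$

Write $\mu=2\lambda$. One step on sample $j$ with rate $\eta$ is

$$\mathbf u^+=\rho\,\mathbf u-\eta\,\ell_j'(y)\,G(\mathbf V\mathbf x^j),\tag{2}$$

$$\mathbf v_i^+=\rho\,\mathbf v_i-\eta\,\ell_j'(y)\,u_i\,g'(\mathbf v_i\cdot\mathbf x^j)\,\mathbf x^j,\tag{3}$$

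where $\rho=1-\mu\eta$ and $y=\mathbf u\cdot G(\mathbf V\mathbf x^j)$. These are the updates of [1]. They apply the decay $J$ times per cycle, so the penalty is counted $J$ times in (1), whereas [1] counts it once.

### 2.1. Cyclic Learning with Penalty (CBP-P)

Cycle $m$ applies (2)–(3) for $j=0,\dots,J-1$ in this order, with a common rate $\eta_m$. We write $\mathbf w^k$ for the weights after $k$ steps.

### 2.2. Almost Cyclic Learning with Penalty (ACBP-P)

Cycle $m$ again uses each sample once with rate $\eta_m$, but the order may change from cycle to cycle. Our positive results hold for every sequence of orders. For $J=1$, both algorithms coincide with batch and on-line learning.

## 3. Summary of Main Results

Let $\Omega_0=\{\mathbf w:\nabla E(\mathbf w)=0\}$ and $q>1$. We use the following assumptions, which for $q=2$ are those of [1].

(A1) $f'$ and $g'$ are Lipschitz continuous on $\mathbb R$.

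(A2)$_q$ $\eta_m>0$, $\sum_m\eta_m=\infty$ and $\sum_m\eta_m^q<\infty$.

(A3) The projection of $\Omega_0$ on each coordinate axis has empty interior.

Assumption (A1) is in force throughout. Call the pair $(f,g)$ **$q$-stable** if $\{\mathbf w^k\}$ is bounded for all network sizes, training sets, $\lambda>0$, initial weights, orders, and rates satisfying (A2)$_q$. *Stable* means $2$-stable. Define

$$\Gamma(t)=1+\max_{|s|\le t}|g(s)|,\qquad \Lambda(t)=1+\max_{|s|\le t}|g'(s)|,\qquad I_q=\int_1^\infty\frac{dt}{t\,\Gamma(t)^{2q}}.$$

An eventually positive function $r$ is *regularly varying* of index $\nu$ at $+\infty$ if $r(ct)/r(t)\to c^\nu$ as $t\to+\infty$, for every $c>0$. The definition at $-\infty$ is analogous.

**Theorem 3.1.** *Let $q>1$.*

*(i) If $I_q=\infty$, then $(f,g)$ is $q$-stable for $f(t)=t$, and more generally for every monotone $f$ with bounded derivative.*

*(ii) Let $f(t)=t$ and $I_q<\infty$. Suppose that either*

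- *(a) $|g|$ is not monotone on $\mathbb R$, or*
- *(b) $|g|$ is monotone, and $|g'|$ is regularly varying at the end of $\mathbb R$ where $g$ is unbounded.*

*Then, for every $\lambda>0$, CBP-P has a run satisfying (A2)$_q$ with $\|\mathbf w^k\|\to\infty$. One can take $n=p=1$, with $J=1$ in case (a) and $J=2$ in case (b).*

In particular, **if $g$ takes both signs and the output is linear, then $(f,g)$ is stable if and only if**

$$\int_1^\infty\frac{dt}{t\,\Gamma(t)^4}=\infty.\tag{4}$$

The fourth power has a simple heuristic explanation. The outer weights can double in one step only if $\eta\gtrsim\Gamma^{-2}$. Each doubling therefore spends at least about $\Gamma^{-4}$ of the finite budget $\sum\eta_m^2$, and (4) is the total cost of reaching infinity.

**Theorem 3.2.** *Let $f(t)=t$ and $\lambda>0$. Suppose that $g$ is unbounded at $+\infty$ and that $|g'|$ is regularly varying there, of index $\alpha-1$.*

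*(i) If $\alpha>0$, there is a training set of two samples with the following property. For all bounded rates with $\eta_m\ge c(m+1)^{-A}$, where $c,A>0$, CBP-P diverges from a nonempty open set of initial weights.*

*(ii) If $g$ is odd and $I_q<\infty$, there are decreasing rates satisfying (A2)$_q$ for which learning on one sample diverges from a set of initial weights of positive Lebesgue measure.*

**Theorem 3.3.** *(i) Suppose that $f(t)$ and $tf'(t)$ are bounded. Then $(f,g)$ is stable if*

$$\int_1^\infty\frac{t\,dt}{\Gamma(t)^2\Lambda(t)^2}=\infty.\tag{5}$$

*In particular, it is stable whenever $g'$ is bounded.*

*(ii) Let $f=\tanh$, $2/3\le a<1$ and $b\ge0$. Consider the activations $g$ satisfying (A1) with*

$$\Gamma(t)=O\big(t^a(\log t)^b\big),\qquad \Lambda(t)=O\big(t^{1-a}\big).\tag{6}$$

*All of them give stable pairs if and only if $b\le1/2$.*

**Corollary 3.4.** *Assume (A2)$_2$, and the hypotheses of either Theorem 3.1(i) with $q=2$ or Theorem 3.3(i). Then CBP-P and ACBP-P satisfy $\nabla E(\mathbf w^k)\to0$ from every initial weight. If (A3) also holds, then $\mathbf w^k$ converges to a point of $\Omega_0$.*

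## 4. Examples

The following examples are deduced from the theorems and involve no numerical experiments.

### 4.1. Example 1: Common activations

| Hidden activation | Linear output | tanh or logistic output |
|---|---|---|
| tanh, logistic, arctan | stable | stable |
| arcsinh | not stable | stable |
| softplus, GELU, SiLU, identity | not stable | stable |
| $t+\sin t$ | not stable | stable |

The first row includes the parity and regression networks simulated in [1]. In the third row, Theorem 3.2(i) gives divergence with linear output for $\eta_m=c/(m+1)$, however small $c$ is and however large $\lambda$ is.

### 4.2. Example 2: The critical family

For $a>0$, let

$$g_a(t)=\frac{t}{\sqrt{1+t^2}}\,\big(\log(e+t^2)\big)^a.$$

This function is odd, increasing and analytic, and $g_a'$ is regularly varying of index $-1$. With linear output it is stable exactly when $a\le1/4$.

Now fix $0<\gamma\le1$. If $a<\gamma/2$, every nonsummable schedule with $\eta_m=O(m^{-\gamma})$ gives bounded weights, by Theorem 3.1(i) with $q=1/(2a)$. If $a\ge\gamma/2$, the proof of Theorem 3.2(ii) applies with $\varepsilon_k=Ck^{-\gamma}$ for large $C$. It gives decreasing rates $\eta_m\sim Cm^{-\gamma}$ with divergence on a set of positive measure.

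### 4.3. Example 3: Irregular growth

Let $g$ be odd and nondecreasing, with $g''$ bounded. Let it rise to height $cT_i^2$ on $[T_i/2,T_i]$, for a small fixed $c>0$, and then stay constant until $T_{i+1}/2$, where $T_{i+1}=\exp(T_i^8)$. Each flat stretch contributes at least a fixed positive amount to (4). So $g$ is stable with linear output, although along a sequence it has the quadratic growth that is the fastest allowed by (A1).

## 5. Conclusions

Whether weight decay bounds the weights unconditionally depends strongly on the output unit. With a linear output, the critical growth of the hidden activation is $(\log t)^{1/4}$. With a sigmoidal output, every Lipschitz activation is allowed. In both cases the positive results hold for all orders of the samples.

Two points remain open. We have not proved the necessity of (4) when $|g|$ is monotone and $|g'|$ is not regularly varying. Also, (5) is shown to be sharp over the classes (6), and we do not claim that it is necessary for each individual activation.

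## Appendix

Subsection A proves the positive results. Subsections B and C construct divergent runs for linear and sigmoidal outputs. The letters $c,C$ denote positive constants that do not depend on the step and may change from line to line. Let $K$ be a Lipschitz constant of $g'$.

**Lemma 1.** *$\Lambda(t)\le C\Gamma(t)$ for $t\ge1$.*

*Proof.* Given $|s|\le t$, choose $s'\in[-t,t]$ with $|s-s'|=1$. Taylor's formula gives $|g'(s)|\le|g(s')-g(s)|+K/2$. ∎

The next lemma collects standard facts [12, Chapter 1].

**Lemma 2.** *Let $r$ be continuous and regularly varying of index $\nu$ at $+\infty$. Then $r(t)=t^{\nu+o(1)}$, and $r(ct)/r(t)\to c^\nu$ uniformly for $c$ in compact subsets of $(0,\infty)$. If $\int^\infty r=\infty$, then $\nu\ge-1$ and $\int_0^t r$ is regularly varying of index $\nu+1$.*

### A. Boundedness and Convergence

After discarding finitely many cycles, we may assume $1/2\le\rho<1$. Each $\eta_m$ is used in $J$ steps, so summability over cycles implies summability over steps. We abbreviate $G=G(\mathbf V\mathbf x^j)$.

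**Proof of Theorem 3.1(i).** Let $|f'|\le F$. Since $f$ is monotone,

$$\ell_j'(y)=\big(f(y)-f(0)\big)f'(y)+\big(f(0)-O^j\big)f'(y)=\kappa y+r,$$

with $0\le\kappa\le F^2$ and $|r|\le C$. Hence (2) reads

$$\mathbf u^+=(\rho I-\eta\kappa GG^T)\mathbf u-\eta rG.$$

The matrix has operator norm at most $\max\{\rho,\eta\kappa\|G\|^2\}\le\rho N$, where $N=\max\{1,2\eta F^2\|G\|^2\}$.

Put

$$X=\log\max\{1,\|\mathbf u\|,\|\mathbf V\|^{1/3}\},\qquad h(s)=\Gamma(e^{4s}).$$

Suppose that $X\le s$ and $e^s\ge\max_j\|\mathbf x^j\|$. Then $|\mathbf v_i\cdot\mathbf x^j|\le e^{4s}$. By Lemma 1, the values of $g$ and $g'$ in (2)–(3) are at most $Ch(s)$ in modulus. Also $|\ell_j'(y)|\le Ch(s)e^s$. So there is a constant $C_0$ with

$$\|\mathbf u^+\|\le\rho Ne^s+C_0\eta h(s),\qquad \|\mathbf V^+\|\le\rho e^{3s}+C_0\eta h(s)^2e^{2s}.$$

If moreover $C_0h(s)^2\le\mu e^s$, then $\|\mathbf u^+\|\le Ne^s$ and $\|\mathbf V^+\|\le e^{3s}$, because $\rho+\mu\eta=1$. Since $\log z\le z^q$ for $z\ge1$, we obtain

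$$X^+\le s+\log N\le s+C\eta^qh(s)^{2q}.\tag{7}$$

The condition $I_q=\infty$ is equivalent to $\sum_{i\ge1}h(i)^{-2q}=\infty$. The indices with $h(i)>i$ contribute a finite amount to this sum. It therefore still diverges over the set $\mathcal I$ of integers $i\ge i_0$ with $h(i)\le i$. Choose $i_0$ so large that both conditions on $s$ above hold whenever $s\in[i-1,i]$ and $i\in\mathcal I$.

Let $W$ be the continuous function with $W(0)=0$, slope $h(i)^{-2q}$ on $[i-1,i]$ for $i\in\mathcal I$, and slope zero elsewhere. Then $W(s)\to\infty$ as $s\to\infty$.

At any step, let $i$ be the least element of $\mathcal I$ exceeding $X$, and put $s=\max\{X,i-1\}$. Then $W(s)=W(X)$, and the slope of $W$ to the right of $s$ is at most $h(i)^{-2q}\le h(s)^{-2q}$. By (7),

$$W(X^+)\le W(X)+C\eta^q.$$

Thus $W(X)$ stays bounded, and so does $X$. ∎

**Remark.** The same condition suffices for $D$ hidden layers, with weight matrices $\mathbf V_1,\dots,\mathbf V_D$ counted from the input. Put $c_l=3\cdot2^{D-l}$, and replace $\|\mathbf V\|^{1/3}$ by $\max_l\|\mathbf V_l\|^{1/c_l}$ in $X$. By (A1), $g$ grows at most quadratically. So for large $s$, $X\le s$ bounds all preactivations by $e^{C's}$, and we take $h(s)=\Gamma(e^{C's})$. Since $2+\sum_{k>l}c_k=c_l-1$, the gradient of the sample error in $\mathbf V_l$ has norm at most $Ch(s)^{D+2}e^{(c_l-1)s}$. Hence (7) holds on the same intervals for large $i_0$, and the rest is unchanged.

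**Proof of Theorem 3.3(i).** The hypotheses give $|\ell_j'(y)|\le C$ and $|y\ell_j'(y)|\le C$. Let $c_0=\max\{1,\max_j\|\mathbf x^j\|\}$. Let $M$ be the maximum of $1$ and of all values of $c_0\|\mathbf V\|$ up to the current step.

Squaring (2) and using $\mathbf u\cdot G=y$, we find a constant $C_1>0$ with

$$\|\mathbf u^+\|^2=\rho^2\|\mathbf u\|^2-2\rho\eta\,y\ell_j'(y)+\eta^2\ell_j'(y)^2\|G\|^2\le\rho\|\mathbf u\|^2+\mu\eta C_1+C\eta^2\Gamma(M)^2.$$

Put $P=\max\{\|\mathbf u\|^2-C_1,0\}$ and $Q=P/\Gamma(M)^2$. As $M$ is nondecreasing, $Q^+\le(1-\mu\eta)Q+C\eta^2$. Summing over the steps gives

$$\sup Q<\infty,\qquad \sum\eta\,Q<\infty.\tag{8}$$

For any $z\ge M$, (3) gives $c_0\|\mathbf V^+\|\le\rho z+C\eta\|\mathbf u\|\Lambda(z)$. By convexity of the square, with weights $\rho$ and $\mu\eta$,

$$c_0^2\|\mathbf V^+\|^2\le\rho z^2+C_2\eta\,(C_1+P)\Lambda(z)^2.\tag{9}$$

Consider the closed set $\mathcal R=\{z\ge1:C_1C_2\Lambda(z)^2\le\mu z^2\}$. Outside $\mathcal R$, the integrand of (5) is $O(t^{-3})$ by Lemma 1. Therefore

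$$W(z)=\int_{\mathcal R\cap[1,z]}\frac{t\,dt}{\Gamma(t)^2\Lambda(t)^2}\to\infty\qquad(z\to\infty).$$

Let $z$ be the least point of $\mathcal R\cap[M,\infty)$. Then $W(z)=W(M)$, and (9) gives $(M^+)^2\le z^2+C_2\eta P\Lambda(z)^2$. Since $\Gamma$ and $\Lambda$ are nondecreasing,

$$W(M^+)-W(M)\le\frac{C_2\eta P\Lambda(z)^2}{2\Gamma(z)^2\Lambda(z)^2}\le\frac{C_2}{2}\,\eta\,Q.$$

By (8), $M$ is bounded. Then so is $\|\mathbf u\|^2\le C_1+Q\Gamma(M)^2$.

Finally, if $g'$ is bounded, then $\Gamma(t)\Lambda(t)=O(t)$ and (5) holds. ∎

**Proof of Corollary 3.4.** We follow [1]. The iterates lie in a ball, on which the gradient of each summand of (1) is bounded and Lipschitz. For any order, therefore,

$$\mathbf w^{(m+1)J}=\mathbf w^{mJ}-\eta_m\nabla E(\mathbf w^{mJ})+O(\eta_m^2).$$

With $d_m=\|\nabla E(\mathbf w^{mJ})\|$, this gives

$$E(\mathbf w^{(m+1)J})\le E(\mathbf w^{mJ})-\eta_md_m^2+C\eta_m^2.$$

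Hence $\sum\eta_md_m^2<\infty$. Also $|d_{m+1}-d_m|\le C\eta_m$. Under (A2)$_2$, these two properties imply $d_m\to0$ [1, Lemma 2]. The steps tend to zero, so $\nabla E(\mathbf w^k)\to0$.

For the same reason, the limit points of each coordinate of $\mathbf w^k$ form an interval. This interval lies in the corresponding projection of $\Omega_0$, so under (A3) it is a single point. ∎

### B. Divergence for a Linear Output

Take $n=p=1$, $f(t)=t$, and all targets zero. Write

$$\Phi=g^2,\qquad \varphi=gg'=\Phi'/2,\qquad t_k=2^{k/2}.$$

A step on the input $x\in\{1,-1\}$ is

$$u^+=\big(\rho-\eta\Phi(vx)\big)u,\qquad v^+=\rho v-\eta u^2\varphi(vx)\,x.\tag{10}$$

Replacing $g(t)$ by $g(-t)$ amounts to replacing $v$ by $-v$. Since $\Gamma$ is nondecreasing, $I_q<\infty$ implies

$$\sum_k\Gamma(t_k)^{-2q}<\infty.\tag{11}$$

Constructions indexed by $k\ge k_0$ start at a sufficiently large $k_0$. Their cycles are then renumbered from zero.

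**Proof of Theorem 3.1(ii)(a).** Use the single input $x=1$. The run consists of rounds of two steps. The first step sends $v$ to a point where $|g|$ is large. The second amplifies $u$ and brings $v$ back.

Since $\Phi$ is not monotone, there are points $a_+,a_-$ with $\varphi(a_+)<0<\varphi(a_-)$. Let $M_k=\Gamma(t_k)-1$. Put $a_k=a_+$ if $|g|$ attains the value $M_k$ on $[0,t_k]$, and $a_k=a_-$ otherwise. Set

$$\varepsilon_k=\frac1k+\frac{10}{M_k^2}.$$

By (11), $M_k\to\infty$ and $\sum\varepsilon_k^q<\infty$. Also $\sum\varepsilon_k=\infty$. It therefore suffices to prove the following claim.

*Claim.* For large $k$, suppose that $v=a_k$ and $|u|\ge2^k$. Then there are positive rates $\eta',\eta''$ with $\max\{\eta',\eta''\}=\varepsilon_k$ whose two steps end at $v=a_{k+1}$ and at least double $|u|$.

By reflection we may assume $a_k=a_+$. Write $a=a_k$, $a'=a_{k+1}$, $\varepsilon=\varepsilon_k$ and $c_1=-\varphi(a)>0$.

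*Step 1: a point where $\Phi$ is large and increasing.* Choose $t\in[0,t_k]$ with $\Phi(t)=M_k^2$. Let $t'$ be the last point of $[0,t]$ with $\Phi(t')=M_k^2/2$. The mean value theorem gives $b_0\in(t',t)$ with

$$\Phi(b_0)\ge M_k^2/2,\qquad \varphi(b_0)\ge M_k^2/(4t_k)\ge1/t_k.\tag{12}$$

Since $M_k\to\infty$, we have $b_0>2\max\{|a_+|,|a_-|\}$ for large $k$.

*Step 2: choice of the rates.* For $b\ge b_0$, define

$$\eta'=\frac{b-a}{c_1u^2-\mu a},\qquad u_1=\big(1-\mu\eta'-\eta'\Phi(a)\big)u,\qquad \eta''=\frac{b-a'}{\mu b+u_1^2\varphi(b)}.$$

By (10), these rates move $v$ from $a$ to $b$ and then to $a'$. As long as $\eta'\le\varepsilon$, we have $|u|/2\le|u_1|\le|u|$. At $b=b_0$, both rates are $O(t_k^2/u^2)=O(2^{-k})$ by (12), and hence smaller than $\varepsilon$.

Increase $b$ up to the first value $b_1$ at which one of the rates equals $\varepsilon$. This value is finite, because $\eta'$ grows linearly in $b$. The denominator of $\eta''$ cannot vanish on the way, because it is at least $b/(2\varepsilon)$ while $0<\eta''\le\varepsilon$. For large $k$, that bound also gives

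$$u^2\varphi(b)\ge(1+\mu)\,b\qquad(b_0\le b\le b_1).\tag{13}$$

In particular, $|g|$ increases on $[b_0,b_1]$. We use the rates belonging to $b=b_1$.

*Step 3: growth of $u$.* We show that $\eta''\Phi(b_1)\ge5$. By (10), the final outer weight then has modulus at least $4|u_1|\ge2|u|$.

If $\eta''=\varepsilon$, the inequality follows from (12) and the definition of $\varepsilon_k$.

Otherwise $\eta'=\varepsilon$, so $b_1\ge c_1\varepsilon u^2/2$. Put $d=|u|^{1/2}$, and note that $d\ge t_k\ge b_0$. Since $\varepsilon\ge1/k$ and $|u|\ge2^k$, we have $b_1\ge2d$. Integrating (13),

$$\Phi(b_1)\ge\frac{b_1^2-b_0^2}{u^2},\qquad\text{so}\qquad |g(b_1)|\ge\frac{b_1}{2|u|}\ge c\,\varepsilon d^2.$$

On $[b_1-d,b_1]\subset[b_0,b_1]$, Taylor's formula gives $|g(b_1)|\ge d|g'(b_1)|-Kd^2/2$. Hence

$$\frac{|g'(b_1)|}{|g(b_1)|}\le\frac1d+\frac{Kd}{2|g(b_1)|}\le\frac{C}{\varepsilon d}.$$

By (13), the denominator of $\eta''$ is at most $2u^2\varphi(b_1)$. Therefore, for large $k$,

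$$\eta''\Phi(b_1)\ge\frac{b_1|g(b_1)|}{4u^2|g'(b_1)|}\ge c\,\varepsilon^2d\ge c\,\frac{2^{k/2}}{k^2}\ge5.\qquad∎$$

In the next three proofs, $g$ is unbounded at $+\infty$ and $|g'|$ is regularly varying there of index $\alpha-1$. By Lemma 2, $\alpha\ge0$, and $\Phi$ and $\varphi$ are eventually positive and regularly varying, of indices $2\alpha$ and $2\alpha-1$. In particular,

$$\varphi(t)\ge t^{-2}\qquad\text{for large }t.\tag{14}$$

**Proof of Theorem 3.2(i).** Use the inputs $x^0=1$ and $x^1=-1$. Let $s=vx$, where $x$ is the input about to be presented. The inputs alternate, so (10) becomes

$$|u^+|=|\eta\Phi(s)-\rho|\,|u|,\qquad s^+=\eta u^2\varphi(s)-\rho s.$$

Put $X=\log|u|$ and $Y=\log s$. For a sufficiently large $Y_0$, we show that the following conditions pass from step $k$ to step $k+1$, for all $k\ge0$:

$$s>0,\qquad Y\ge(1+\alpha)^kY_0,\qquad |X-Y|\le\alpha Y/4.\tag{15}$$

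Under (15), $|\log\eta|\le C\log(k+2)=o(Y)$ as $Y_0\to\infty$, uniformly in $k$. Also $\rho$ is bounded. Lemma 2 gives

$$\log\big(\eta\Phi(s)\big)=2\alpha Y+o(Y),$$

$$\log\big(\eta u^2\varphi(s)\big)=2X+(2\alpha-1)Y+o(Y)\ge\big(1+\tfrac32\alpha-o(1)\big)Y.$$

The terms containing $\rho$ are therefore negligible. Thus $s^+>0$ and

$$X^+=X+2\alpha Y+o(Y),\qquad Y^+=2X+(2\alpha-1)Y+o(Y)\ge(1+\alpha)Y.$$

It follows that $|X^+-Y^+|\le|X-Y|+o(Y)\le\alpha Y^+/4$, which completes the induction. The set defined by (15) for $k=0$ has nonempty interior. ∎

**Proof of Theorem 3.1(ii)(b).** By reflection, assume that $|g|$ is nondecreasing. If $\alpha>0$, apply Theorem 3.2(i) with $\eta_m=1/(m+1)$.

Let $\alpha=0$, and again use the inputs $1,-1$. We have $\varphi\ge0$ on $\mathbb R$, and $\Phi$ is bounded on the negative axis. Put

$$\varepsilon_k=\frac1k+\frac5{\Phi(t_k/2)}.$$

The rate of cycle $k$ will be one of the four candidates $B^i\varepsilon_k$, $0\le i\le3$, where $B>4$ is a large absolute constant. By (11), any such choice satisfies (A2)$_q$. We maintain, at the start of cycle $k$,

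$$|u|\ge2^k,\qquad |v|\ge t_k.\tag{16}$$

For a given step, put $R=\eta u^2\varphi(vx)/|v|$. For large $k$ we have $\rho\ge5/6$, and there are two kinds of step.

- A *passive* step has $vx<0$. Then $v^+=(\rho+R)v$ and $|u|/2\le|u^+|\le|u|$.
- An *active* step has $vx>0$. Then $v^+=(\rho-R)v$. If $|v|\ge t_k/2$, the ratio $|u^+|/|u|$ lies between $\frac45\eta\Phi(|v|)$ and $\eta\Phi(|v|)$, and is at least $4$.

Call an active step *good* if $R\notin[1/2,2]$. Consider a good step with $|u|\ge2^{k-1}$ and $|v|\ge t_k/2$. By (14) and $\eta\ge1/k$,

$$|v^+|\ge\tfrac13|v|\max\{1,R\}\ge\tfrac13|v|R^{1/3}\ge\tfrac13(\eta u^2)^{1/3}\ge2t_{k+1}.$$

A passive step preserves the sign of $v$, so every cycle contains an active step. Hence (16) is preserved if all active steps of the cycle are good.

Let $R_1,R_2$ be the values of $R$ in the two steps, and let $(u_1,v_1)$ be the state between them. Since $R_1$ is proportional to $\eta$, at most one candidate has $R_1\in[1/2,2]$. Two of the other candidates give values of $R_1$ on the same side of this interval. For these two, the second step is of the same kind. If it is passive, either candidate works.

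If it is active, one of the following cases occurs. The table shows the dependence on $\eta$, up to a factor common to both candidates and a factor bounded above and below by absolute constants.

| First step | $\lvert u_1\rvert$ | $\lvert v_1\rvert$ | $R_2$ |
|---|---|---|---|
| passive, $R_1<1/2$ | $1$ | $1$ | $\eta$ |
| passive, $R_1>2$ | $1$ | $\eta$ | $\eta^{-1}$ |
| active, $R_1>2$ | $\eta$ | $\eta$ | $\eta$ |

The last column follows from Lemma 2 once $k$ is large in terms of $B$, because $\varphi(t)/t$ is regularly varying of index $-2$. The two candidates differ by a factor of at least $B$. For large $B$, their values of $R_2$ cannot both lie in $[1/2,2]$, so one of them works. ∎

**Proof of Theorem 3.2(ii).** Use the single input $x=1$, and put $\varepsilon_k=1/k+3/\Phi(t_k)$. For large $t$, $\Phi$ is increasing and $\Gamma(t)=1+|g(t)|$. So $\{\varepsilon_k\}$ satisfies (A2)$_q$ by (11), and for large $k$,

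$$\varepsilon_k\Phi(t_k)\ge3,\qquad \varepsilon_{k-1}-\varepsilon_k\ge k^{-2}.$$

The divergence argument uses only these two inequalities.

Draw the rates independently, with $\eta_k$ uniform on $(\varepsilon_k,\varepsilon_{k-1})$. Every resulting schedule is decreasing and satisfies (A2)$_q$.

Suppose that (16) holds at step $k$. Since $\Phi$ is even and $\varphi$ is odd, (10) gives $|u^+|\ge2|u|$ and

$$|v^+|=\big||v|-\eta_kS\big|,\qquad S=\mu|v|+u^2\varphi(|v|).$$

By (14), $S\ge\mu|v|+u^2v^{-2}\ge c|u|^{2/3}$. Given the past, the probability that $|v^+|<t_{k+1}$ is therefore at most

$$2t_{k+1}k^2/S\le Ck^22^{-k/6}.$$

Choose $k_0$ so that these bounds sum to less than $1/2$ over $k\ge k_0$. Then every initial weight satisfying (16) for $k_0$ diverges with probability at least $1/2$. Apply Fubini's theorem on a rectangle of such initial weights. It yields a schedule for which the divergent initial weights fill at least half of the rectangle. ∎

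### C. Divergence for a Sigmoidal Output

**Proof of Theorem 3.3(ii).** If $b\le1/2$, then (6) implies (5), and part (i) applies.

Let $b>1/2$, and put $\gamma=2b/(1+2b)\in(1/2,1)$. For $m\ge m_0$, with $m_0$ large, set

$$T_m=\exp(m^{1-\gamma}),\qquad \eta_m=m^{-\gamma}=(\log T_m)^{-2b},\qquad \rho_m=1-\mu\eta_m.$$

Then (A2)$_2$ holds, and $T_{m+1}-T_m\asymp\eta_mT_m$. Take $n=2$ and $p=J=1$, with input $1$ and target $1$, so that $\ell_0'(0)=-1$. We first prescribe a divergent sequence of weights and then construct a $g$ that produces it.

The hidden weights are $v_1^m=T_m$ and $v_2^m=-T_m$. The outer weights start on the positive diagonal of $\mathbb R^2$ and satisfy

$$\|\mathbf u^m\|=T_m^a,\qquad \mathbf u^{m+1}=\rho_m\mathbf u^m+\eta_mG^m,\qquad G^m\perp\mathbf u^m.\tag{17}$$

These conditions determine $G^m$ up to sign, through

$$\eta_m^2\|G^m\|^2=T_{m+1}^{2a}-\rho_m^2T_m^{2a}\asymp\eta_mT_m^{2a}.$$

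Thus $\|G^m\|\asymp T_m^a(\log T_m)^b$, and each step turns $\mathbf u^m$ through an angle $O(\eta_m^{1/2})$. Choose the sign that turns it towards the diagonal. Then $\mathbf u^m$ stays within angle $\pi/8$ of the diagonal, so $u_i^m\asymp T_m^a$ for $i=1,2$. Define

$$d_i^m=\frac{v_i^{m+1}-\rho_mv_i^m}{\eta_mu_i^m}=O(T_m^{1-a}).\tag{18}$$

Let $r_m=T_m^{2a-1}(\log T_m)^b$. Let $\chi$ be a smooth function supported in $[-1,1]$ and equal to $1$ near $0$. Put

$$g(t)=\sum_{m\ge m_0}\sum_{i=1}^2\Big(G_i^m+d_i^m(t-v_i^m)\Big)\,\chi\Big(\frac{t-v_i^m}{r_m}\Big).$$

Since $a<1$, we have $r_m=o(\eta_mT_m)$, so the supports are disjoint. On the supports with index $m$,

$$g=O\big(T_m^a(\log T_m)^b\big),\qquad g'=O(T_m^{1-a}),\qquad g''=O\big(T_m^{2-3a}(\log T_m)^{-b}\big).$$

Thus $g$ is smooth and satisfies (6). It satisfies (A1) because $a\ge2/3$.

By construction, $g(v_i^m)=G_i^m$ and $g'(v_i^m)=d_i^m$. Hence $y=\mathbf u^m\cdot G^m=0$ at every step, and (17)–(18) are exactly the updates (2)–(3). The weights of this run tend to infinity. ∎
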